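# A short proof of the consistency of geometric PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency theorems of Bigot, Gouet and López for geometric PCA of images, for both template and groupwise registration. Registration is analyzed by the triangle inequality. Concentration is applied only once, after registration, when all variables are bounded. The noise therefore need not be Gaussian, and the bound on the squared error improves from order $\epsilon+1/n$ to order $\epsilon^2+1/n$, for $n$ images with noise level $\epsilon$.

*Keywords:* Geometric PCA; Image registration; Deformable models; Consistency; Bounded differences.

*AMS classifications:* Primary 62H25; secondary 62H35.

## 1 Introduction

Images of similar objects often differ more in shape than in intensity. Geometric PCA describes such data by aligning the images and then computing the principal components of the parameters used for the alignment. Bigot, Gouet and López [BGL12, Theorems 3.1–3.3] proved that this procedure recovers the principal components of the true deformations when the sample grows and the noise vanishes. The purpose of this paper is to give a simpler proof of these three theorems.

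No result of [BGL12] is used. Beyond elementary probability, we need only the spectral theorem and the min-max formula recalled below. In two places the wording of [BGL12] differs from what its proofs use or establish. There we follow the proofs, and we show that the literal wording is false (Remarks 2.1 and 3.2).

### 1.1 PCA in a Hilbert space

Let $\mathcal H$ be a real separable Hilbert space, and let $z\otimes z$ denote the operator $w\mapsto\langle z,w\rangle z$. For $\mathbf z=(z_1,\dots,z_n)\in\mathcal H^n$, put

$$\bar z=\frac1n\sum_{i=1}^n z_i,\qquad |\mathbf z|^2=\frac1n\sum_{i=1}^n\|z_i\|^2,\qquad \Gamma(\mathbf z)=\frac1n\sum_{i=1}^n z_i\otimes z_i-\bar z\otimes\bar z .$$

The PCA of $\mathbf z$ is the diagonalization of its covariance operator $\Gamma(\mathbf z)$. Operators carry the operator norm $\|\cdot\|$, which is at most the Hilbert–Schmidt norm $\|\cdot\|_{HS}$. For unit vectors, $\sin(w,w')=(1-\langle w,w'\rangle^2)^{1/2}$.

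A compact, self-adjoint, positive semidefinite operator $K$ has an orthonormal basis of eigenvectors. Its $\lambda$-th largest eigenvalue, counted with multiplicity, is given by the Courant–Fischer formula

$$\kappa_\lambda=\max_{\dim S=\lambda}\ \min_{w\in S,\ \|w\|=1}\langle Kw,w\rangle. \tag{1.1}$$

### 1.2 Organization of the paper

Section 2 recalls the method and discusses earlier work. The theorems are stated in Section 3, and Section 4 compares the two proofs. The whole argument is in Appendices A and B. Appendix C contains two counterexamples, which the proof does not use.

## 2 Geometric PCA

### 2.1 Deformation operators

Images are elements of $L^2(\Omega)$, with norm $\|\cdot\|_2$, where $\Omega\subset\mathbb R^d$ is convex and carries a metric. Let $\mathcal V$ be a separable Hilbert space. A *deformation operator* is a family $\varphi(v,\cdot)$, $v\in\mathcal V$, of homeomorphisms of $\Omega$, closed under inversion, with $\varphi(0,\cdot)$ the identity. We write

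$$T_vf=f\circ\varphi(v,\cdot),\qquad \mathcal V_\mu=\{v\in\mathcal V:\|v\|\le\mu\}.$$

**Definition 2.1.** *The operator $\varphi$ is $\mu$-regular if $v\mapsto\varphi(v,\cdot)$ is continuous on $\mathcal V_\mu$ for the uniform distance and, for some $A=A_\mu\ge1$,*

$$\|T_v^{\pm1}f\|_2^2\le A\|f\|_2^2,\qquad v\in\mathcal V_\mu,\ f\in L^2(\Omega). \tag{2.1}$$

**Remark 2.1.** In [BGL12], this bound is displayed for $T_v^{-1}$ in Definition 3.2 and is applied to $T_v$ in inequality (A.2). The two bounds are equivalent in all three examples of that paper, since inversion there preserves the norm of the parameter. If only the bound on $T_v^{-1}$ is assumed, all three theorems can fail (Appendix C.1).

### 2.2 Registration

Given images $\mathbf y=(y_1,\dots,y_n)$ and a template $f$, set

$$M^t(\mathbf v,\mathbf y,f)=\frac1n\sum_{i=1}^n\|T_{v_i}y_i-f\|_2^2,\qquad M^g(\mathbf v,\mathbf y)=\frac1n\sum_{i=1}^n\Big\|T_{v_i}y_i-\frac1n\sum_{j=1}^nT_{v_j}y_j\Big\|_2^2 .$$

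*Template registration* minimizes $M^t$ over $\mathcal V_\mu^n$. *Groupwise registration* minimizes $M^g$ over a given set $\mathcal U\subseteq\mathcal V_\mu^n$, for instance $\mathcal U_0=\{\mathbf v\in\mathcal V_\mu^n:\bar v=0\}$. In either case, *geometric PCA* is the PCA of the minimizer.

### 2.3 Earlier work on consistency

The only earlier proof of these theorems known to us is that of [BGL12]. It treats registration as M-estimation, as Bigot and Charlier [BC11] do for Fréchet means. We keep its outline, passing from registration to covariance operators and then to spectra. Our inequality (A.1) is an operator-norm counterpart of its Lemma A.4. For the bias of template estimation at a fixed noise level, see [DATP17].

The individual tools are classical. Comparing a minimizer with the truth through the triangle inequality is the usual argument for minimum distance estimators [Wol57]. Lemma A.1 and its proof follow Bosq [Bos00, Lemmas 4.2 and 4.3] and Yu, Wang and Samworth [YWS15]. Lemma A.3 is the bounded differences inequality [McD89], with a non-optimal constant. It was applied to covariance operators of directly observed data in [STC03, ZB05]. Our contribution is to arrange the argument so that these tools suffice and no tail estimate for the noise is needed.

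## 3 Consistency of geometric PCA in statistical deformable models

Fix $f^*\in L^2(\Omega)$ and put $F(v)=T_v^{-1}f^*$ for $v\in\mathcal V_\mu$. This map is called $\varphi^*$ in [BGL12]. The observations are

$$Y_i=F(V_i)+\epsilon W_i,\qquad i=1,\dots,n, \tag{3.1}$$

where

- $\varphi$ is $\mu$-regular and $\epsilon>0$,
- the pairs $(V_i,W_i)$ are independent copies of a random element $(V,W)$ of $\mathcal V_\mu\times L^2(\Omega)$,
- $\mathbb EV=0$ and $\mathbb E\|W\|_2^2=1$.

In [BGL12], $W$ is also centered, Gaussian and independent of $V$. We need none of these three assumptions.

As in that paper, $K=\mathbb E(V\otimes V)$ has eigenvalues $\kappa_1>\kappa_2>\dots\ge0$, with unit eigenvectors $\phi_\lambda$ and gaps $\delta_\lambda=\min_{\lambda'\ne\lambda}|\kappa_\lambda-\kappa_{\lambda'}|>0$. Let $\hat{\mathbf V}$ be any measurable minimizer of $M^t(\cdot,\mathbf Y,f^*)$ or of $M^g(\cdot,\mathbf Y)$. Let $\hat\kappa_1\ge\hat\kappa_2\ge\dots$ and $\hat\phi_\lambda$ be the eigenvalues and measurably chosen unit eigenvectors of $\hat K=\Gamma(\hat{\mathbf V})$. We measure all errors at once by

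$$\mathcal E=\sup_\lambda\ \max\Big\{|\hat\kappa_\lambda-\kappa_\lambda|,\ \frac{\delta_\lambda}{2}\sin(\hat\phi_\lambda,\phi_\lambda)\Big\}.$$

If $\dim\mathcal V=1$, the sine vanishes and the second term is omitted.

**Definition 3.1.** *Geometric PCA is consistent if $\mathbb E\,\mathcal E\le\alpha(\epsilon)+\beta(n)$ for all $n$ and $\epsilon$, where $\alpha(\epsilon)\to0$ as $\epsilon\to0$ and $\beta(n)\to0$ as $n\to\infty$.*

**Remark 3.1.** By Markov's inequality, $\hat\kappa_\lambda\to\kappa_\lambda$ and $\sin^2(\hat\phi_\lambda,\phi_\lambda)\to0$ then hold in probability for every $\lambda$, whether $n\to\infty$ and $\epsilon\to0$ jointly or successively in either order. This is the conclusion written $\operatorname{plim}_{n,\epsilon}$ in [BGL12]. Since eigenvectors involve arbitrary choices, an inner limit is understood as an upper limit of deviation probabilities. Whenever the inner limits exist as random variables, Fatou's lemma shows that they too converge to the stated values.

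### 3.1 Case of template registration

**Theorem 3.1.** *If $F$ is injective and its inverse is continuous on $F(\mathcal V_\mu)$, then geometric PCA with registration onto $f^*$ is consistent.*

The deviation bounds of [BGL12] are expressed through $m=\max(h+\sqrt h,\,g)$, where, for $s>0$,

$$h=\epsilon^2\Big(1+\frac{2s}n+2\sqrt{\frac sn}\Big),\qquad g=\Big(\frac sn+\sqrt{\frac{s^2}{n^2}+\frac sn}\Big)^2 .$$

**Theorem 3.2.** *Suppose that $\|u-v\|^2\le L\|F(u)-F(v)\|_2^2$ for all $u,v\in\mathcal V_\mu$, and let $C=144\mu^2A^2L+516\mu^4$. Then, for registration onto $f^*$ and all $n\ge1$ and $\epsilon,s>0$,*

$$\mathbb P\Big(\mathcal E^2>C\Big(\epsilon^2+\frac{1+s}n\Big)\Big)\le e^{-s}. \tag{3.2}$$

*In particular,*

$$\mathbb P(\mathcal E^2>4Cm)\le2e^{-s}, \tag{3.3}$$

*and the factor $2$ can be dropped if $s\ge1/2$ or $\epsilon\ge1/n$.*

**Remark 3.2.** Inequality (3.3) contains both bounds of [BGL12, Theorem 3.2], for all $\lambda$ simultaneously and with no upper restriction on $s$. The eigenvalue bound is printed there with $e^{-s}$ and proved with $2e^{-s}$. The printed form fails when $s$ and $\epsilon$ are both small (Appendix C.2).

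### 3.2 Case of groupwise registration

Let $\mathbf F=(F(V_1),\dots,F(V_n))$, and let $D(\mathbf u)=M^g(\mathbf u,\mathbf F)$ be the noiseless criterion. We need the identifiability condition of [BGL12] only at the realized parameters $\mathbf V$.

**Definition 3.2.** *Model (3.1) is $g$-identifiable if there is a measurable $\mathbf u^*=\mathbf u^*(\mathbf V)\in\mathcal U$ such that*

(i) *for each $\eta>0$ there is a constant $c_\eta>0$, independent of $n$, such that almost surely $D(\mathbf u)-D(\mathbf u^*)>c_\eta$ for all $\mathbf u\in\mathcal U$ with $|\mathbf u-\mathbf u^*|>\eta$;*

(ii) *$|\mathbf u^*-\mathbf V|\to0$ in probability as $n\to\infty$.*

**Theorem 3.3.** *If model (3.1) is $g$-identifiable, then geometric PCA with groupwise registration is consistent.*

## 4 Conclusion and discussion

Two changes account for most of the simplification.

First, we do not expand the squared criteria. The proof in [BGL12] splits each one into signal, noise and cross terms, and establishes uniform deviation inequalities for them. Here the triangle inequality bounds the registration error directly. In the Lipschitz case this also gives the better dependence on $\epsilon$.

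Second, we apply concentration after registration. However large the noise in one image, its estimated parameter stays in $\mathcal V_\mu$, so in template registration it moves $\hat K$ by $O(1/n)$. One scalar inequality thus replaces the Karhunen–Loève expansion of the noise, the tail bound for weighted chi-square series, and Bernstein's inequality for Hilbert–Schmidt operators. Theorems 3.1 and 3.3 need no exponential inequality at all.

In addition, the known argument of Lemma A.1 removes the appeal to the Davis–Kahan theorem and the control of empirical eigengaps.

## A Preliminary technical results

**Lemma A.1.** $\mathcal E\le\|\hat K-K\|$.

*Proof.* Formula (1.1) gives $|\hat\kappa_\lambda-\kappa_\lambda|\le\|\hat K-K\|$. On $\phi_\lambda^\perp$, every eigenvalue of $K$ is at distance at least $\delta_\lambda$ from $\kappa_\lambda$. Expanding $\hat\phi_\lambda$ in an eigenbasis of $K$ therefore gives

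$$\delta_\lambda\sin(\hat\phi_\lambda,\phi_\lambda)\le\|(K-\kappa_\lambda)\hat\phi_\lambda\|=\|(K-\hat K)\hat\phi_\lambda+(\hat\kappa_\lambda-\kappa_\lambda)\hat\phi_\lambda\|\le2\|\hat K-K\|.\qquad\square$$

**Lemma A.2.** *For $\mathbf u,\mathbf v\in\mathcal V_\mu^n$,*

$$\|\Gamma(\mathbf u)-\Gamma(\mathbf v)\|\le\frac{4\mu}n\sum_{i=1}^n\|u_i-v_i\|. \tag{A.1}$$

*Moreover, the sampling error $S=\|\Gamma(\mathbf V)-K\|$ satisfies*

$$\mathcal E\le S+\frac{4\mu}n\sum_{i=1}^n\|\hat V_i-V_i\|,\qquad \mathbb ES\le\frac{2\mu^2}{\sqrt n}. \tag{A.2}$$

*Proof.* For a unit vector $w$, the numbers $a_i=\langle u_i,w\rangle$ and $b_i=\langle v_i,w\rangle$ lie in $[-\mu,\mu]$, and

$$\langle(\Gamma(\mathbf u)-\Gamma(\mathbf v))w,w\rangle=\frac1n\sum_{i=1}^n(a_i-b_i)(a_i+b_i-\bar a-\bar b).$$

Since the operator is self-adjoint, (A.1) follows. Together with Lemma A.1, it gives the first part of (A.2).

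The operators $V_i\otimes V_i$ are independent, with mean $K$ and Hilbert–Schmidt norm at most $\mu^2$. Variances of independent Hilbert-valued variables add, so

$$\mathbb ES\le\Big(\mathbb E\Big\|\frac1n\sum_{i=1}^nV_i\otimes V_i-K\Big\|_{HS}^2\Big)^{1/2}+\mathbb E\|\bar V\|^2\le\frac{\mu^2}{\sqrt n}+\frac{\mu^2}n.\qquad\square$$

**Lemma A.3.** *Let $Z$ be a measurable real function of independent variables $X_1,\dots,X_n$ that changes by at most $c>0$ when one argument is changed. Then $\mathbb P(Z>\mathbb EZ+c\sqrt{2ns})\le e^{-s}$ for all $s>0$.*

*Proof.* Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_i$, and put $d_i=\mathbb E_iZ-\mathbb E_{i-1}Z$. Then $\mathbb E_{i-1}d_i=0$, and $|d_i|\le c$ by independence. Convexity gives $\mathbb E_{i-1}e^{td_i}\le\cosh(tc)\le e^{t^2c^2/2}$, whence $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{nt^2c^2/2}$. Apply Markov's inequality with $t=c^{-1}\sqrt{2s/n}$. $\square$

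## B Proofs of main results

### B.1 Proof of Theorem 3.1

Each $\hat V_i$ minimizes its own term of $M^t$ over $\mathcal V_\mu$. Also $T_{V_i}Y_i-f^*=\epsilon T_{V_i}W_i$. Hence (2.1) gives

$$\|Y_i-F(\hat V_i)\|_2\le\sqrt A\,\|T_{\hat V_i}Y_i-f^*\|_2\le\sqrt A\,\|T_{V_i}Y_i-f^*\|_2\le A\epsilon\|W_i\|_2 .$$

By the triangle inequality, $\|F(\hat V_i)-F(V_i)\|_2\le2A\epsilon\|W_i\|_2$. Therefore

$$\|\hat V_i-V_i\|\le r_i:=\sup_{v\in\mathcal V_\mu}\ \|v-V_i\|\ \mathbf 1\big\{\|F(v)-F(V_i)\|_2<3A\epsilon\|W_i\|_2\big\},$$

where injectivity of $F$ covers the case $W_i=0$. The supremum is a lower semicontinuous function of $(V_i,F(V_i),W_i)$, so it is measurable. The pairs $(V_i,r_i)$ are i.i.d. in $\mathcal V_\mu\times[0,2\mu]$. By (A.2),

$$\mathcal E\le Z:=S+\frac{4\mu}n\sum_{i=1}^nr_i,\qquad \mathbb EZ\le4\mu\,\mathbb Er_1+\frac{2\mu^2}{\sqrt n}. \tag{B.1}$$

The variable $r_1$ does not depend on $n$. It tends to $0$ pointwise as $\epsilon\to0$, by continuity of $F^{-1}$ at $F(V_1)$. Bounded convergence gives $\mathbb Er_1\to0$. $\square$

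### B.2 Proof of Theorem 3.2

Now $r_1\le3A\sqrt L\,\epsilon\|W_1\|_2$, so $\mathbb Er_1\le3A\sqrt L\,\epsilon$. By (A.1), changing one pair $(V_i,r_i)$ changes each of the two terms of $Z$ by at most $8\mu^2/n$. Lemma A.3 and (B.1) show that, with probability at least $1-e^{-s}$,

$$\mathcal E\le12\mu A\sqrt L\,\epsilon+\frac{2\mu^2}{\sqrt n}+16\mu^2\sqrt{\frac{2s}n}.$$

The Cauchy–Schwarz inequality gives (3.2).

For the last assertions, note that $\epsilon^2$, $\epsilon$ and $s/n$ are each at most $m$. If $s\ge1/2$ or $\epsilon\ge1/n$, then $1/n\le2m$, so $\epsilon^2+(1+s)/n\le4m$ and (3.2) applies. If $s<1/2$, then (3.3) holds because $2e^{-s}>1$. $\square$

### B.3 Proof of Theorem 3.3

For $\mathbf u\in\mathcal U$, the map $\mathbf y\mapsto\sqrt{M^g(\mathbf u,\mathbf y)}$ is a seminorm. It is at most $\sqrt A\,|\mathbf y|$, by (2.1) and because centering does not increase $|\cdot|$. Since $\mathbf Y=\mathbf F+\epsilon\mathbf W$ and $|\mathbf F|\le\sqrt A\|f^*\|_2$,

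$$\Big|\sqrt{M^g(\mathbf u,\mathbf Y)}-\sqrt{D(\mathbf u)}\Big|\le\sqrt A\,\epsilon|\mathbf W|,\qquad \sqrt{D(\mathbf u)}\le A\|f^*\|_2 .$$

Minimality of $\hat{\mathbf V}$ thus gives $\sqrt{D(\hat{\mathbf V})}-\sqrt{D(\mathbf u^*)}\le2\sqrt A\,\epsilon|\mathbf W|$. Multiplying by the sum of the two roots, we get

$$D(\hat{\mathbf V})-D(\mathbf u^*)\le B\epsilon|\mathbf W|,\qquad B=4A^{3/2}\|f^*\|_2 .$$

As $\mathbb E|\mathbf W|\le1$, Definition 3.2(i) and Markov's inequality give $\mathbb P(|\hat{\mathbf V}-\mathbf u^*|>\eta)\le B\epsilon/c_\eta$. All distances in $\mathcal V_\mu^n$ are at most $2\mu$, so

$$\mathbb E|\hat{\mathbf V}-\mathbf V|\le\inf_{\eta>0}\Big(\eta+\frac{2\mu B\epsilon}{c_\eta}\Big)+\mathbb E|\mathbf u^*-\mathbf V| .$$

The first term does not depend on $n$ and tends to $0$ as $\epsilon\to0$. The second does not depend on $\epsilon$ and tends to $0$ as $n\to\infty$, by Definition 3.2(ii) and boundedness. Finally, (A.2) gives $\mathbb E\,\mathcal E\le2\mu^2/\sqrt n+4\mu\,\mathbb E|\hat{\mathbf V}-\mathbf V|$. $\square$

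## C Two counterexamples

In both examples $\mathcal V=\mathbb R$, $\mu=1/24$, and $V=\pm\mu/2$ with equal probabilities, so that $\kappa_1=\mu^2/4$. The template is $f^*=\cos2\pi y$, where $y\in[0,1)$ carries the metric of the circle. We will have $F(v)=\cos2\pi(y-v)$, so that

$$\|F(u)-F(v)\|_2^2=1-\cos2\pi(u-v)\ge8(u-v)^2,\qquad u,v\in\mathcal V_\mu .$$

Thus $F$ satisfies the hypotheses of Theorems 3.1 and 3.2.

### C.1 The bound on $T_v^{-1}$ alone is not enough

Let $\Omega=[0,1]\times[0,1)$. For $|v|\le\mu$, put

$$\varphi(v,(x,y))=(x^{1+|v|},\ y+v\bmod1),\qquad \varphi(v+1,\cdot)=\varphi^{-1}(v,\cdot).$$

Assign the identity to all other parameters. This deformation operator is continuous on $\mathcal V_\mu$, and $\|T_v^{-1}f\|_2^2\le(1+\mu)\|f\|_2^2$ there.

The model is $g$-identifiable on $\mathcal U_0$. Indeed, for any value of $\mathbf V$ in $\mathcal V_\mu^n$,

$$D(\mathbf u)=\frac1{2n^2}\sum_{i,j}\big(1-\cos2\pi(u_i-V_i-u_j+V_j)\big),$$

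and all the angles lie in $[-\pi/3,\pi/3]$. The second derivative of $D$ in a direction $\mathbf z$ with $\bar z=0$ is therefore at least $2\pi^2|\mathbf z|^2$. So $D$ has a unique minimizer $\mathbf u^*$ on $\mathcal U_0$, continuous in $\mathbf V$, and $D(\mathbf u)-D(\mathbf u^*)\ge\pi^2|\mathbf u-\mathbf u^*|^2$. For $V_i=\pm\mu/2$ we have $u_i^*=V_i-\bar V$, which gives (ii).

Take $W=\xi q$, where $\xi$ is standard normal and independent of $V$, and $q(x,y)=x^{-1/2}(1-\log x)^{-1}$. Then $\|q\|_2=1$, but $T_vq\notin L^2(\Omega)$ for $0<|v|\le\mu$. Almost surely, both criteria are finite only at $\mathbf v=0$. Hence $\hat\kappa_1=0\ne\kappa_1$ for all $n$ and $\epsilon$.

### C.2 The factor 2 in (3.3) cannot always be dropped

Let $\Omega=[0,1)$ and $\varphi(v,y)=y+v\bmod1$, with any admissible Gaussian noise. Fix an odd $n$, so that $|\bar V|\ge\mu/(2n)$. As $\epsilon\to0$, Section B.1 gives $\hat V_i\to V_i$. Since $\Gamma(\mathbf V)=\kappa_1-\bar V^2$,

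$$|\hat\kappa_1-\kappa_1|^2\to\bar V^4\ge\Big(\frac\mu{2n}\Big)^4,\qquad m\to g .$$

Given any constant $C'$, choose $s>0$ so small that $C'g<(\mu/(2n))^4$. Then $\mathbb P(|\hat\kappa_1-\kappa_1|^2>C'm)\to1>e^{-s}$.

## References

- [BC11] J. Bigot and B. Charlier. On the consistency of Fréchet means in deformable models for curve and image analysis. *Electronic Journal of Statistics*, 5:1054–1089, 2011.
- [BGL12] J. Bigot, R. Gouet, and A. López. Geometric PCA of images. Preprint hal-00665434, February 2, 2012. All numbering and comments refer to this version. The journal version (*SIAM J. Imaging Sci.*, 6, 2013) was not consulted.
- [Bos00] D. Bosq. *Linear Processes in Function Spaces*, volume 149 of *Lecture Notes in Statistics*. Springer, 2000.
- [DATP17] L. Devilliers, S. Allassonnière, A. Trouvé, and X. Pennec. Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. arXiv:1706.10125, 2017.
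- [McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
- [STC03] J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector with applications. In *Proceedings of GRETSI*, 2003.
- [Wol57] J. Wolfowitz. The minimum distance method. *Ann. Math. Statist.*, 28:75–88, 1957.
- [YWS15] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.
- [ZB05] L. Zwald and G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems 18*, pages 1649–1656, 2005.
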